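\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\T{{\mathbb T}}
\def\C{{\mathbb C}}
\def\B{{\mathbb B}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Phase retrieval beyond Gaussian shift-invariant spaces]{Gabor phase retrieval beyond Gaussian shift-invariant spaces: Lipschitz recovery of coefficients ends at density one half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Grohs and Liehr used biorthogonality to prove conditional Lipschitz stability of Gabor phase retrieval in Gaussian shift-invariant spaces. We determine how far such a theory extends when the Gaussians are shifted in time and frequency along a separated set $\Lambda$. Errors are measured on the expansion coefficients, and noise in the uniform norm of the full spectrogram. A biorthogonal inversion formula with uniform bounds and a conditional Lipschitz estimate each hold if and only if the upper Beurling density of $\Lambda$ is less than $1/2$, which is half of the threshold for the linear problem. If $\Lambda$ has uniform density $D\in(1/2,1)$, then the exact local H\"older exponent at a single Gaussian is $\frac12+\frac{1-D}{2(1-D+D\log 2D)}$. For bounded coefficients, the exact error exponent of the best reconstruction of coefficient products that is linear in the spectrogram is $\frac{1-D}{D^2+(1-D)^2}$. In the same range of densities we construct instabilities that are exponentially worse than the classical pair of distant Gaussians.
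\end{abstract}

\maketitle

\section{Introduction}

The Gabor phase retrieval problem asks for the recovery of a signal $f$, up to a global phase, from the spectrogram $|\mathcal Gf|^2$. Here $\mathcal G$ is the short-time Fourier transform with window $\varphi(t)=2^{1/4}e^{-\pi t^2}$. The problem has a unique solution, but it is severely ill-posed. Alaifari and Grohs \cite{AG} showed this by comparing the sum and the difference of two Gaussians at distance $r$, whose spectrograms differ by $O(e^{-\pi r^2/4})$. Stability results therefore require the signal to be connected in some sense \cite{ADGY,GR}.

A particularly complete theory is available for the Gaussian shift-invariant space $V_\beta^\infty(\varphi)$, which consists of the sums $\sum_n c_n\varphi(\cdot-\beta n)$ with bounded coefficients. Following the uniqueness theorems in \cite{G20,GL1}, Grohs and Liehr \cite{GL2} recovered the products $f(t-\omega)\overline{f(t)}$ linearly from the spectrogram by a biorthogonal expansion. They deduced a Lipschitz estimate with a constant of order $Je^{\pi r^2/2}$, provided that $|f|$ is bounded below at $J$ points with gaps at most $r$ \cite[Theorem 1.2]{GL2}. Cheng, Wu and Xian \cite{CWX} recently improved the dependence on the size of $f$ and treated short-time linear canonical transforms, for the same signal class. In \cite[Section 4.4]{GL2} the extension of the method to other spaces is left open.

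We study this question for the spaces spanned by time-frequency shifts of $\varphi$ along a set $\Lambda\subset\R^2$. They contain $V_\beta^\infty(\varphi)$ as the case $\Lambda=\beta\Z\times\{0\}$, which has planar density zero. The coefficients depend stably on $\mathcal Gf$ for all densities below the Nyquist density $1$. We show that the Lipschitz theory for $|\mathcal Gf|^2$ reaches exactly half as far, and we compute what replaces it. To our knowledge neither the threshold nor the exponents have appeared before. Note that the density is that of the atoms in the signal, not that of a sampling set.

The number $1/2$ enters through an identity that is familiar in quantum optics. Smoothing a Wigner distribution with a Gaussian amounts to a loss of intensity, and the spectrogram corresponds to a loss of one half \cite{CG,LP}. A related bound $1/2$ on the detector efficiency is known in homodyne tomography \cite{DLP}. We combine this identity with the density theorems for the Fock space \cite{L,S,SW}.

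As in \cite{GL2}, the noise is added to the squared modulus. This matters: for the $L^2$-distance of the moduli $|\mathcal Gf|$, Lipschitz stability at $\varphi$ holds in all of $L^2(\R)$ \cite{BDPRT}.

\subsection{Notation}

We identify $\R^2$ with $\C$. For $\lambda=x+i\xi$ let
\begin{equation}\label{eq:atom}
\varphi_\lambda(t)=e^{-\pi ix\xi}e^{2\pi i\xi t}\varphi(t-x)=2^{1/4}e^{-\pi t^2+2\pi\lambda t-\pi\lambda\re\lambda},
\end{equation}
so that $|\mathcal Gf(z)|=|\langle f,\varphi_z\rangle|$. Other common variances of window and atoms reduce to this one by a dilation. For $\eta>0$ we put
$$
\Gamma^\eta(\lambda,\mu)=\langle\varphi_{\sqrt\eta\lambda},\varphi_{\sqrt\eta\mu}\rangle=e^{\pi\eta(\lambda\bar\mu-\frac12|\lambda|^2-\frac12|\mu|^2)},
\qquad |\Gamma^\eta(\lambda,\mu)|=e^{-\frac\pi2\eta|\lambda-\mu|^2}.
$$
Throughout, $\Lambda\subset\C$ is nonempty and separated, that is, the distances between its points are bounded below. Its upper Beurling density is
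$$
D^+(\Lambda)=\limsup_{R\to\infty}\ \sup_{z\in\C}\frac{\#\{\lambda\in\Lambda:|\lambda-z|\le R\}}{\pi R^2},
$$
and $D^-(\Lambda)$ is defined with $\liminf$ and $\inf$. If both equal $D$, then $\Lambda$ has \emph{uniform density} $D$.

A sequence $c\in\ell^\infty(\Lambda)$ defines the tempered distribution $f_c=\sum_\lambda c_\lambda\varphi_\lambda$, which lies in $L^2(\R)$ if $c\in\ell^2(\Lambda)$. We write
$$
S_c(z)=|\mathcal Gf_c(z)|^2=\Big|\sum_\lambda c_\lambda\Gamma^1(\lambda,z)\Big|^2,
\qquad \Delta(c,d)=\|S_c-S_d\|_{L^\infty(\C)}.
$$
The closed unit ball of $\ell^\infty(\Lambda)$ is $\B$, the unit sequence at $\lambda$ is $\one_\lambda$, and $cd^*$ is the matrix $(c_\lambda\overline{d_\mu})$. Norms $\|Q\|_p$ of matrices are taken entrywise, and $\T$ is the unit circle. The Fourier transform has kernel $e^{-2\pi iz\cdot\zeta}$. Constants implied by $\lesssim$ may depend on $\Lambda$ and on parameters fixed beforehand.

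\subsection{Main results}

The connectedness condition of \cite{GL2} has the following analogue. Given $J\ge1$, $r\ge0$, $\gamma>0$ and $p_1,\dots,p_J\in\Lambda$, we require
\[
|c_{p_j}|\ge\gamma\ \ (1\le j\le J),\qquad |p_{j+1}-p_j|\le r\ \ (1\le j<J). \tag{\textbf P}
\]
The aim is to recover $c$ on $\Omega=\{\lambda\in\Lambda:\min_j|\lambda-p_j|\le r\}$. We use coefficients instead of values of $f_c$ because the error has to be localized in frequency as well as in time. Indeed, adding an atom of size $\eps$ and very high frequency to $\varphi$ changes the values by about $\eps$, but the spectrogram only by about $\eps^2$.

\begin{theorem}\label{thmA}
For a separated set $\Lambda\subset\C$ the following are equivalent.
\begin{enumerate}
\item $D^+(\Lambda)<\frac12$.
\item There are a constant $C$ and functions $K_{\lambda\mu}$ with $\|K_{\lambda\mu}\|_{L^1(\C)}\le Ce^{\frac\pi4|\lambda-\mu|^2}$ such that
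$$
c_\lambda\overline{c_\mu}=\int_\C S_c(z)K_{\lambda\mu}(z)\,dz\qquad(c\in\ell^\infty(\Lambda),\ \lambda,\mu\in\Lambda).
$$
\item There is a constant $C$ such that, whenever $c,d\in\B$ and $c$ satisfies \textbf{(P)},
$$
\min_{\tau\in\T}\|c-\tau d\|_{\ell^\infty(\Omega)}\le CJ\gamma^{-2}e^{\frac\pi4r^2}\Delta(c,d).
$$
\item There is a constant $C$ such that $1-|d_\mu|\le C\Delta(\one_\mu,d)$ for all $\mu\in\Lambda$ and all finitely supported $d\in\B$.
\end{enumerate}
\end{theorem}

Thus, from density $1/2$ on, not even the amplitudes of single Gaussians obey a uniform Lipschitz estimate. In the next three theorems we assume that
\[
\Lambda\text{ is separated, contains }0,\text{ and has uniform density }D\in(\tfrac12,1). \tag{\textbf D}
\]
The results are expressed through
$$
\kappa_0=1-D+D\log(2D),\qquad \kappa_1=1-D+D(2D-1),\qquad \theta_j=\frac{1-D}{\kappa_j}.
$$
One has $\kappa_1=D^2+(1-D)^2$, $\frac12<\kappa_0<\kappa_1<1$ and $0<\theta_1<\theta_0<1$. We begin with the modulus of continuity at the Gaussian,
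$$
\mathcal M_r(\delta)=\sup\Big\{\min_{\tau\in\T}\max_{|\lambda|\le r}|\one_0(\lambda)-\tau d_\lambda|:\ d\in\B,\ \Delta(\one_0,d)\le\delta\Big\}.
$$

\begin{theorem}\label{thmB}
Assume \textbf{(D)}. For every fixed $r\ge0$,
$$
\lim_{\delta\to0}\frac{\log\mathcal M_r(\delta)}{\log\delta}=\frac{1+\theta_0}2=\frac12+\frac{1-D}{2(1-D+D\log 2D)}.
$$
\end{theorem}

Next we consider all signals at once. The method of \cite{GL2} obtains products by applying linear functionals to the spectrogram. At noise level $\delta$, the least worst-case error of such a method for the product $c_p\overline{c_q}$ is
$$
E_{pq}(\delta)=\inf_{\mathcal L}\Big(\sup_{c\in\B}|c_p\overline{c_q}-\mathcal L(S_c)|+\delta\|\mathcal L\|\Big).
$$
The infimum runs over all bounded linear functionals on the space $C_b(\C)$ of bounded continuous functions. In particular, it covers all linear formulas that use finitely many samples.

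\begin{theorem}\label{thmC}
Assume \textbf{(D)} and let $0<\eps<\theta_1$. The following hold with constants that depend only on $\Lambda$ and $\eps$.
\begin{enumerate}
\item For all $p,q\in\Lambda$ and $0<\delta\le1$,
$$
\min\big\{1,\delta^{\theta_1+\eps}e^{\frac\pi2(1-D)|p-q|^2}\big\}\lesssim E_{pq}(\delta)\lesssim\min\big\{1,\delta^{\theta_1-\eps}e^{\frac\pi2(1-D)|p-q|^2}\big\}.
$$
\item If $c,d\in\B$ and $c$ satisfies \textbf{(P)}, then
$$
\min_{\tau\in\T}\|c-\tau d\|_{\ell^\infty(\Omega)}\lesssim J\gamma^{-2}e^{\frac\pi2(1-D)r^2}\Delta(c,d)^{\theta_1-\eps}.
$$
No such estimate holds with an exponent larger than $\theta_0$, even for $J=1$, $r=0$ and $\gamma=\frac12$.
\end{enumerate}
\end{theorem}

Finally, we ask at which noise level the relative phase across a gap of length $r$ can be lost, whatever method is used. Let $\delta_\Lambda(r)$ be the infimum of $\Delta(c,d)$ over all $c,d\in\B$ such that
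\begin{equation}\label{eq:flip}
|c_p\overline{c_q}-d_p\overline{d_q}|\ge\tfrac32\quad\text{for some }p,q\in\Lambda\text{ with }|p-q|\le r.
\end{equation}
Such a $c$ satisfies \textbf{(P)} with $J=2$ and $\gamma=\frac12$. If $D^+(\Lambda)<\frac12$, then Theorem \ref{thmA} gives $\delta_\Lambda(r)\gtrsim e^{-\pi r^2/4}$. In that case the pairs $\varphi_p\pm\varphi_q$ of \cite{AG} are the worst ones up to a constant. For larger densities they are not.

\begin{theorem}\label{thmD}
Assume \textbf{(D)} and write $\delta_\Lambda(r)=e^{-\frac\pi2\kappa(r)r^2}$. Then
$$
\tfrac12<\max\{\kappa_0,(4D-3)_+^2\}\le\liminf_{r\to\infty}\kappa(r)\le\limsup_{r\to\infty}\kappa(r)\le\kappa_1<1,
$$
where $x_+=\max\{x,0\}$.
\end{theorem}

Both bounds tend to $\frac12$ as $D\to\frac12$, and both tend to $1$ as $D\to1$. Hence the rate $\pi r^2/2$, which appears in \cite{GL2}, is the best quadratic rate for $\log(1/\delta_\Lambda(r))$ that is valid for all sets satisfying \textbf{(D)}.

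Theorems \ref{thmA}, \ref{thmB} and \ref{thmC}(1) are sharp. For a fixed $D$ we do not determine the exact exponents in Theorem \ref{thmC}(2) and Theorem \ref{thmD}.

\subsection{Outline}

Section \ref{sec:prelim} collects facts on Gaussian systems. Section \ref{sec:below} contains the biorthogonal expansion and the proof of Theorem \ref{thmA}. Theorems \ref{thmB}, \ref{thmC} and \ref{thmD} are proved in Section \ref{sec:above}, which also gives a consequence for shift-invariant spaces with several generators. Two localization estimates are verified in the Appendix.

\section{Preliminaries on Gaussian systems}\label{sec:prelim}

\subsection{General theory}

We use two published results. The first is due to Lyubarskii, Seip and Wallst\'en \cite{L,S,SW}, the second to Jaffard \cite{J}.

\begin{theorem}\label{thm:density}
Let $\Lambda$ be separated. Then $(\varphi_\lambda)_{\lambda\in\Lambda}$ is a Bessel sequence in $L^2(\R)$. It is a Riesz sequence if and only if $D^+(\Lambda)<1$, and a frame for $L^2(\R)$ if and only if $D^-(\Lambda)>1$.
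\end{theorem}

\begin{theorem}\label{thm:jaffard}
Let $\Lambda\subset\R^2$ be separated. If a matrix with entries $O((1+|\lambda-\mu|)^{-3})$ is invertible on $\ell^2(\Lambda)$, then the entries of its inverse are $O((1+|\lambda-\mu|)^{-3})$ as well.
\end{theorem}

\begin{corollary}\label{cor:density}
Let $\eta>0$.
\begin{enumerate}
\item If $D^+(\Lambda)<\eta$, then $(\varphi_{\sqrt\eta\lambda})_{\lambda\in\Lambda}$ is a Riesz sequence. The inverse of its Gram matrix $\Gamma^\eta$ has bounded absolute row and column sums.
\item If $D^-(\Lambda)>\eta$, then there is $a>0$ such that, for every $q\in\Lambda$, the system $(\varphi_{\sqrt\eta\lambda})_{\lambda\in\Lambda\setminus\{q\}}$ is a frame with lower bound $a$.
\end{enumerate}
\end{corollary}
\begin{proof}
Since $D^\pm(\sqrt\eta\Lambda)=D^\pm(\Lambda)/\eta$, part (1) follows from the two theorems. For (2), split $\Lambda$ into finitely many $\rho$-separated sets $\Lambda_i$. If $\rho$ is large, then $D^-(\Lambda\setminus\Lambda_i)\ge D^-(\Lambda)-D^+(\Lambda_i)>\eta$ for every $i$. So each $\Lambda\setminus\Lambda_i$ gives a frame, and each $\Lambda\setminus\{q\}$ contains one of these finitely many sets.
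\end{proof}

The examples in Section \ref{sec:above} all come from the following lemma, applied to three different projections.

\begin{lemma}\label{lma:cancel}
Let $(e_i)_{i\in I}$ be a frame for a Hilbert space $\mathcal H$ with lower bound $a$. Let $P$ be an orthogonal projection and let $I_0\subset I$ satisfy
$$
\sum_{i\in I\setminus I_0}|\langle h,e_i\rangle|^2\le\frac a2\|h\|^2\qquad(h\in P\mathcal H).
$$
Then for every $y\in\mathcal H$ there is $n\in\ell^2(I_0)$ such that
$$
P\Big(y+\sum_{i\in I_0}n_ie_i\Big)=0,\qquad \|n\|_2^2\le\frac2a\|Py\|^2.
$$
\end{lemma}
\begin{proof}
The system $(Pe_i)_{i\in I_0}$ is a frame for $P\mathcal H$ with lower bound $a/2$. Take the canonical frame coefficients of $-Py$.
\end{proof}

\subsection{Gaussian generators}

We recall some standard facts, see \cite[Chapters 3 and 4]{G01}. The Bargmann transform $Bg(z)=e^{\pi|z|^2/2}\langle g,\varphi_{\bar z}\rangle$ of $g\in L^2(\R)$ is the entire function
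$$
Bg(z)=\sum_{k\ge0}g_k\sqrt{\pi^k/k!}\;z^k,
$$
where the $g_k$ are the Hermite coefficients of $g$. One has $\int_\C|\langle g,\varphi_z\rangle|^2dz=\|g\|_2^2$ and the sub-mean value inequality
\begin{equation}\label{eq:submean}
|\langle g,\varphi_z\rangle|^2\lesssim\int_{|w-z|\le1}|\langle g,\varphi_w\rangle|^2\,dw.
\end{equation}
For $u\in\ell^\infty(\Lambda)$ the Bargmann transform of $f_u$ is
$$
F_u(z)=\sum_\lambda u_\lambda e^{\pi\lambda z-\frac\pi2|\lambda|^2},\qquad\text{and}\qquad S_u(\bar z)=|F_u(z)|^2e^{-\pi|z|^2}.
$$
Let $\Pi_\rho$ be the orthogonal projection onto the span of the Hermite functions of index $k<\pi\rho^2$.

\begin{lemma}\label{lma:hermite}
Let $\rho>0$. If $|z|\ge\rho$, then $\|\Pi_\rho\varphi_z\|_2\le e^{-\frac\pi2(|z|-\rho)^2}$. If $|z|\le\rho$, then $\|(1-\Pi_\rho)\varphi_z\|_2\le e^{-\frac\pi2(\rho-|z|)^2}$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:A}.
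\end{proof}

The Wigner distribution
$$
W(f,g)(x+i\xi)=\int_\R f(x+\tfrac t2)\overline{g(x-\tfrac t2)}e^{-2\pi i\xi t}\,dt
$$
is the image of $f\otimes\bar g$ under a unitary operator on $L^2(\R^2)$. We define
\begin{equation}\label{eq:Phi}
\Phi^\eta_{\lambda\mu}(z)=\sqrt\eta\,W(\varphi_{\sqrt\eta\lambda},\varphi_{\sqrt\eta\mu})(\sqrt\eta z)=2\sqrt\eta\,\Gamma^\eta(\lambda,\mu)e^{-2\pi\eta(z-\lambda)(\bar z-\bar\mu)}.
\end{equation}
The second expression follows from \eqref{eq:atom} by a Gaussian integral. By the first, $(\Phi^\eta_{\lambda\mu})$ is unitarily equivalent to $(\varphi_{\sqrt\eta\lambda}\otimes\overline{\varphi_{\sqrt\eta\mu}})$. In particular,
\begin{equation}\label{eq:gram}
\langle\Phi^\eta_{\lambda\mu},\Phi^\eta_{\lambda'\mu'}\rangle=\Gamma^\eta(\lambda,\lambda')\overline{\Gamma^\eta(\mu,\mu')}.
\end{equation}
Expanding the exponent in \eqref{eq:Phi} shows that $\Phi^\eta_{\lambda\mu}$ is a modulated Gaussian with
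\begin{equation}\label{eq:modulus}
|\Phi^\eta_{\lambda\mu}(z)|=2\sqrt\eta\,e^{-2\pi\eta|z-\frac{\lambda+\mu}2|^2},\qquad
\big|\widehat{\Phi^\eta_{\lambda\mu}}(\zeta)\big|=\eta^{-\frac12}e^{-\frac\pi{2\eta}|\zeta+i\eta(\lambda-\mu)|^2}.
\end{equation}

\begin{lemma}\label{lma:freq}
Fix $\eta>0$, $0<b_1<b_2$ and a smooth $\chi:\C\to[0,1]$ which equals $1$ for $|\zeta|\le b_1\eta$ and $0$ for $|\zeta|\ge b_2\eta$. Define $\psi_R$ by $\widehat{\psi_R}=\chi(\cdot/R)$, and let $w_{\lambda\mu}(z)=(1+|z-\frac{\lambda+\mu}2|)^{-3}$. There is $\nu>0$ such that the following hold pointwise on $\C$, uniformly in $R\ge1$ and $\lambda,\mu\in\Lambda$.
\begin{enumerate}
\item $|\Phi^\eta_{\lambda\mu}|+|\Phi^\eta_{\lambda\mu}*\psi_R|\lesssim w_{\lambda\mu}$.
\item If $b_1>1$ and $|\lambda-\mu|\le R$, then $|\Phi^\eta_{\lambda\mu}-\Phi^\eta_{\lambda\mu}*\psi_R|\lesssim e^{-\nu R^2}w_{\lambda\mu}$.
\item If $b_2<1$ and $|\lambda-\mu|>R$, then $|\Phi^\eta_{\lambda\mu}*\psi_R|\lesssim e^{-\nu|\lambda-\mu|^2}w_{\lambda\mu}$.
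\item For each fixed $t>0$, with sums over pairs in $\Lambda\times\Lambda$,
$$
\sum_{|\lambda-\mu|\le R}w_{\lambda\mu}\lesssim R^2,\qquad\sum_{|\lambda-\mu|>R}e^{-t|\lambda-\mu|^2}w_{\lambda\mu}\lesssim R^2e^{-tR^2}.
$$
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:B}.
\end{proof}

\section{Phase retrieval below density one half}\label{sec:below}

\subsection{Explicit reconstruction}

For a matrix $Q\in\ell^\infty(\Lambda\times\Lambda)$ and $\frac12\le\eta<1$ we set
$$
\mathcal SQ(z)=\sum_{\lambda,\mu}Q_{\lambda\mu}\Gamma^1(\lambda,z)\overline{\Gamma^1(\mu,z)},\qquad
\mathcal W_\eta Q=\sum_{\lambda,\mu}Q_{\lambda\mu}\Gamma^{1-\eta}(\lambda,\mu)\Phi^\eta_{\lambda\mu}.
$$
The terms of both series have Gaussian decay in $(\lambda-z,\mu-z)$. Hence the sums of their absolute values are $O(\|Q\|_\infty)$ uniformly in $z$, which justifies the termwise operations below. Note that $S_c=\mathcal S(cc^*)$. Let $G_s(z)=s^{-1}e^{-\pi|z|^2/s}$, so that $\widehat{G_s}(\zeta)=e^{-\pi s|\zeta|^2}$, and let $G_0$ be the Dirac measure.

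The next statement is the identity from quantum optics mentioned in the introduction, in the form we need.

\begin{proposition}\label{prop:loss}
Let $\frac12\le\eta<1$ and $s=1-\frac1{2\eta}$. Then $\mathcal SQ=\sqrt\eta\,(\mathcal W_\eta Q)*G_s$.
\end{proposition}
\begin{proof}
Given $\lambda,\mu$, choose $v_1,v_2\in\C$ with $v_1+iv_2=\lambda$ and $v_1-iv_2=\bar\mu$. For $z=x+i\xi$ we have $(z-\lambda)(\bar z-\bar\mu)=(x-v_1)^2+(\xi-v_2)^2$. Thus
$$
H_t(z)=t^{-1}e^{-\frac\pi t(z-\lambda)(\bar z-\bar\mu)}
$$
is a complex translate of $G_t$. The identity $H_t*G_s=H_{t+s}$ holds for real $v_1,v_2$, and hence in general by analytic continuation. It remains to observe that
$$
\sqrt\eta\,\Gamma^{1-\eta}(\lambda,\mu)\Phi^\eta_{\lambda\mu}=\Gamma^1(\lambda,\mu)H_{1/(2\eta)},\qquad
\Gamma^1(\lambda,z)\overline{\Gamma^1(\mu,z)}=\Gamma^1(\lambda,\mu)H_1(z).
$$
\end{proof}

For $\eta=\frac12$ no smoothing occurs. The spectrogram is then an expansion in a copy of the tensor square of the Gaussian system on $\Lambda/\sqrt2$, a set with twice the density of $\Lambda$. This is the counterpart of the passage from step-size $\beta$ to $\beta/2$ in \cite[Proposition 3.3]{GL2}. On a line the doubling is harmless, while in the plane it can reach the Nyquist density.

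\begin{proposition}\label{prop:dual}
Let $\frac12\le\eta<1$ and $D^+(\Lambda)<\eta$. There are functions $\widetilde\Phi^\eta_{\lambda\mu}$, uniformly bounded in $L^1(\C)$, such that for all bounded $Q$,
$$
Q_{\lambda\mu}\Gamma^{1-\eta}(\lambda,\mu)=\langle\mathcal W_\eta Q,\widetilde\Phi^\eta_{\lambda\mu}\rangle.
$$
\end{proposition}
\begin{proof}
Let $A$ be the inverse of the matrix $\Gamma^\eta$ and put
$$
\widetilde\Phi^\eta_{\lambda\mu}=\sum_{\lambda',\mu'}\overline{A_{\lambda'\lambda}}A_{\mu'\mu}\Phi^\eta_{\lambda'\mu'}.
$$
By Corollary \ref{cor:density}(1) and \eqref{eq:modulus}, the series converges absolutely in $L^1$ with a uniform bound. By \eqref{eq:gram}, the resulting system is biorthogonal to $(\Phi^\eta_{\lambda\mu})$. Now integrate the series for $\mathcal W_\eta Q$ termwise.
\end{proof}

\subsection{Stability}

The passage from products to coefficients is the phase synchronization of \cite{GL2}, see also \cite{CWX}.

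\begin{lemma}\label{lma:sync}
Let $c,d\in\B$, let $c$ satisfy \textbf{(P)}, and suppose that $|c_\lambda\overline{c_\mu}-d_\lambda\overline{d_\mu}|\le\eps$ whenever $|\lambda-\mu|\le r$. Then $\min_\tau\|c-\tau d\|_{\ell^\infty(\Omega)}\le5J\eps/\gamma^2$.
\end{lemma}
\begin{proof}
The left-hand side is at most $2$, so we may assume $\eps\le\gamma^2/2$. For $p=p_j$ we have $\big||c_p|-|d_p|\big|\le\eps/\gamma$. Hence $|d_p|\ge\gamma/2$, and $|c_p-\tau_jd_p|\le\eps/\gamma$ for some $\tau_j\in\T$. The identity
$$
(c_\lambda-\tau_jd_\lambda)\overline{c_p}=(c_\lambda\overline{c_p}-d_\lambda\overline{d_p})+\tau_jd_\lambda\overline{(\tau_jd_p-c_p)}
$$
gives $|c_\lambda-\tau_jd_\lambda|\le\eps/\gamma+|d_\lambda|\eps/\gamma^2\le2\eps/\gamma^2$ for $|\lambda-p_j|\le r$. With $\lambda=p_{j+1}$ it follows that
$$
|\tau_j-\tau_{j+1}|\le\frac{2\eps}{\gamma|d_{p_{j+1}}|}+\frac\eps{\gamma^2}\le\frac{5\eps}{\gamma^2}.
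$$
Thus $\tau=\tau_1$ has the required property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}]
If (1) holds, then Propositions \ref{prop:loss} and \ref{prop:dual} with $\eta=\frac12$ give (2) with
$$
K_{\lambda\mu}=\sqrt2\;\overline{\widetilde\Phi^{1/2}_{\lambda\mu}}\big/\Gamma^{1/2}(\lambda,\mu).
$$
Lemma \ref{lma:sync} shows that (2) implies (3). Statement (4) follows from the case $J=1$, $r=0$, $\gamma=1$ of (3). We now assume (4) and prove (1). For finitely supported $n$ let
$$
Tn(w)=\sum_\lambda n_\lambda\Gamma^{1/2}(\lambda,w)=\langle g,\varphi_{w/\sqrt2}\rangle,\qquad g=\sum_\lambda n_\lambda\varphi_{\lambda/\sqrt2}.
$$

\textbf{Step 1: A lower bound in the uniform norm.}
Normalize $n$ so that $\|n\|_\infty=1=n_\mu$ for some $\mu$, and put $u_\lambda=n_\lambda/\Gamma^{1/2}(\lambda,\mu)$. For $w=2z-\mu$ the quotient
$$
\frac{\Gamma^1(\lambda,z)\overline{\Gamma^1(\mu,z)}}{\Gamma^{1/2}(\lambda,\mu)\Gamma^{1/2}(\lambda,w)}
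$$
does not depend on $\lambda$. Setting $\lambda=\mu$ shows that it has modulus one. Therefore
$$
\Big|\sum_\lambda u_\lambda\Gamma^1(\lambda,z)\overline{\Gamma^1(\mu,z)}\Big|=|Tn(2z-\mu)|.
$$
For small $t>0$ the sequence $d=\one_\mu-tu$ lies in $\B$ and has $d_\mu=1-t$. Moreover $\Delta(\one_\mu,d)\le2t\|Tn\|_\infty+t^2\|S_u\|_\infty$. We apply (4) and let $t\to0$. By homogeneity,
\begin{equation}\label{eq:linf}
\|n\|_\infty\le2C\|Tn\|_\infty\qquad\text{for all finitely supported }n.
\end{equation}

\textbf{Step 2: Passing to $\ell^2$.}
We use a commutator argument in the manner of Sj\"ostrand \cite{Sj}. For $\mu\in\Lambda$ and $0<\eps\le1$ let $\omega(z)=e^{-\eps|z-\mu|}$. Since $|\omega(w)-\omega(\lambda)|\le\eps\,\omega(\lambda)e^{|w-\lambda|}$, we have
$$
\|T(\omega n)-\omega Tn\|_\infty\le C'\eps\|\omega n\|_\infty,
$$
where $C'$ depends only on $\Lambda$. Fix $\eps$ with $2CC'\eps\le\frac12$. Then \eqref{eq:linf}, applied to $\omega n$, gives $|n_\mu|\le\|\omega n\|_\infty\le4C\|\omega Tn\|_\infty$. By \eqref{eq:submean},
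$$
|n_\mu|^2\lesssim\int_\C e^{-2\eps|w-\mu|}|Tn(w)|^2\,dw.
$$
Summing over $\mu$ yields $\|n\|_2^2\lesssim\|Tn\|_2^2=2\|g\|_2^2$. So $(\varphi_{\lambda/\sqrt2})_\lambda$ is a Riesz sequence, and $2D^+(\Lambda)<1$ by Theorem \ref{thm:density}.
\end{proof}

\begin{remark}
If $\Lambda$ lies in a horizontal strip, then $D^+(\Lambda)=0$ and the $f_c$ are bounded functions. Theorem \ref{thmA}(2) then implies
$$
\big|f_c(t-\omega)\overline{f_c(t)}-f_d(t-\omega)\overline{f_d(t)}\big|\lesssim e^{\frac\pi2\omega^2}\Delta(c,d).
$$
To see this, sum over $\lambda,\mu$ and use $\frac14y^2-\frac12(y-\omega)^2=\frac12\omega^2-\frac14(y-2\omega)^2$ with $y=\re(\mu-\lambda)$. This is the product estimate on which \cite[Theorem 1.2]{GL2} rests, with the same growth in $\omega$ and with $\Delta$ in place of the mixed norm on vertical lines used there.
\end{remark}

\section{Beyond density one half}\label{sec:above}

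Throughout this section we assume \textbf{(D)}, except in Corollary \ref{cor:multi}. The stability estimates use the Riesz sequences $(\varphi_{\sqrt\eta\lambda})$ with $\eta$ slightly larger than $D$. The examples use the frames $(\varphi_{\sqrt\eta\lambda})$ with $\eta$ slightly smaller than $D$.

\subsection{The H\"older exponent at the Gaussian}

The interference of $f_u$ with $\varphi$ is measured by
$$
\|u\|_*=\sup_{z\in\C}|F_u(z)|e^{-\pi|z|^2}=\|S_uS_{\one_0}\|_\infty^{1/2}.
$$
Indeed,
\begin{equation}\label{eq:star}
\Delta(\one_0,\one_0-u)\le2\|u\|_*+\|S_u\|_\infty,\qquad\Delta(\one_0+u,\one_0-u)\le4\|u\|_*.
\end{equation}
For $0<\eta<1$, a comparison of the series shows that
\begin{equation}\label{eq:dilate}
F_u(z)=Bg(z/\sqrt\eta),\qquad\text{where}\quad g=\sum_\lambda u_\lambda e^{-\frac\pi2(1-\eta)|\lambda|^2}\varphi_{\sqrt\eta\lambda}.
\end{equation}

\begin{proposition}\label{prop:upper0}
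Fix $\eps>0$ and $r\ge0$. If $u\in\B$ and $\|u\|_*\le\delta$ with $0<\delta\le1$, then $\max_{|\lambda|\le r}|u_\lambda|\lesssim\delta^{\theta_0-\eps}$.
\end{proposition}
\begin{proof}
We may assume that $\delta$ is small. Fix $\eta\in(D,1)$ and $b>1$, let $g$ be as in \eqref{eq:dilate}, and put
$$
M=\sup_\lambda|u_\lambda|e^{-\frac\pi2(1-\eta)|\lambda|^2}.
$$
Corollary \ref{cor:density}(1) gives $M\lesssim\|g\|_2$. Let $R\ge1$ and $\rho=b\sqrt\eta R$.

For $k\ge1$, Cauchy's estimate on the circle $|z|^2=k/(2\pi)$ bounds the $k$-th Taylor coefficient of $F_u$ by $\delta(2\pi e/k)^{k/2}$. Also $|F_u(0)|\le\delta$. By Stirling's formula, $|g_k|\lesssim\delta(k+1)^{1/4}(2\eta)^{k/2}$. Since $2\eta>1$, it follows that
$$
\|\Pi_\rho g\|_2\lesssim R\,\delta\,(2\eta)^{\pi\rho^2/2}.
$$
To bound the remainder, split the series for $g$ at $|\lambda|=R$ and use Lemma \ref{lma:hermite} on the inner part:
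$$
\|(1-\Pi_\rho)g\|_2\lesssim MR^2e^{-\frac\pi2\eta(b-1)^2R^2}+R^2e^{-\frac\pi2(1-\eta)R^2}.
$$
For large $R$ the term containing $M$ can be absorbed, and we obtain
$$
M\lesssim R^2\Big(e^{-\frac\pi2(1-\eta)R^2}+\delta e^{\frac\pi2b^2\eta\log(2\eta)R^2}\Big).
$$
Let $\kappa'=1-\eta+b^2\eta\log2\eta$ and choose $R$ with $\delta=e^{-\frac\pi2\kappa'R^2}$. Then $M\lesssim\log(1/\delta)\,\delta^{(1-\eta)/\kappa'}$. The exponent tends to $\theta_0$ as $\eta\to D$ and $b\to1$.
\end{proof}

The next construction shows that this estimate is optimal.

\begin{proposition}\label{prop:lower0}
Fix $0<\eps<\frac12$. Let $R$ be sufficiently large and let $q\in\Lambda$ satisfy $q=0$ or $|q|=R$. Then there is a sequence $u$, supported in $\{|\lambda|\le R\}$, with
$$
\|u\|_2\lesssim1,\qquad\|u\|_*\le e^{-\frac\pi2(\kappa_0-\eps)R^2},
$$
and with the following property.
\begin{enumerate}
\item If $q=0$, then $e^{-\frac\pi2(1-D+\eps)R^2}\le u_0\le1$.
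\item If $|q|=R$, then $\|u-\one_q\|_2=o(1)$ as $R\to\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
Choose $\eta\in(\frac12,D)$ and $b\in(0,1)$ with $\eta>D-\eps$ and $1-\eta+b^2\eta\log2\eta>\kappa_0-\eps$. Let $\rho=b\sqrt\eta R$. By Lemma \ref{lma:hermite},
\begin{equation}\label{eq:tail0}
\sum_{|\lambda|\ge R}\|\Pi_\rho\varphi_{\sqrt\eta\lambda}\|_2^2\le\sum_{|\lambda|\ge R}e^{-\pi\eta(1-b)^2|\lambda|^2}=o(1).
\end{equation}
So Lemma \ref{lma:cancel} applies to the frame in Corollary \ref{cor:density}(2), with $P=\Pi_\rho$, $I_0=\{\lambda\ne q:|\lambda|\le R\}$ and $y=\varphi_{\sqrt\eta q}$. We extend the resulting sequence by $n_q=1$. Then $g=\sum_{|\lambda|\le R}n_\lambda\varphi_{\sqrt\eta\lambda}$ satisfies
$$
\Pi_\rho g=0,\qquad\|g\|_2\lesssim\|n\|_2\lesssim1.
$$
If $|q|=R$, then \eqref{eq:tail0} also gives $\|n-\one_q\|_2=o(1)$. Define
$$
u_\lambda=n_\lambda e^{\frac\pi2(1-\eta)(|\lambda|^2-R^2)}.
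$$
Then $|u_\lambda|\le|n_\lambda|$, and (1) and (2) follow. By \eqref{eq:dilate}, $F_u(z)=e^{-\frac\pi2(1-\eta)R^2}Bg(z/\sqrt\eta)$. The Cauchy--Schwarz inequality gives
$$
|Bg(z/\sqrt\eta)|^2\le\sum_{k\ge\pi\rho^2}\frac{|g_k|^2}{(2\eta)^k}\ \sum_{k\ge0}\frac{(2\pi|z|^2)^k}{k!}\lesssim(2\eta)^{-\pi\rho^2}e^{2\pi|z|^2}.
$$
Hence $\|u\|_*\lesssim e^{-\frac\pi2(1-\eta+b^2\eta\log2\eta)R^2}$, which proves the claim for large $R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
\textbf{Step 1: Lower bounding $\mathcal M_r$.}
Take $u$ from Proposition \ref{prop:lower0} with $q=0$, and put $t=e^{-\frac\pi2(\kappa_0-\eps)R^2}$. For large $R$ the sequence $d=\one_0-tu$ lies in $\B$. By \eqref{eq:star},
$$
\Delta(\one_0,d)\lesssim t^2,\qquad1-|d_0|=tu_0\ge t^{1+\frac{1-D+\eps}{\kappa_0-\eps}}.
$$
Every small $t$ occurs and $\eps$ is arbitrary. Thus $\mathcal M_r(\delta)\ge\delta^{(1+\theta_0)/2+o(1)}$.

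\textbf{Step 2: Linearization.}
Let $d\in\B$ with $\Delta(\one_0,d)\le\delta$, and write $F=F_d$ and $y(z)=\delta e^{\pi|z|^2}$. Then $\big||F|^2-1\big|\le y$. Define $\rho>0$ by $\delta e^{\pi\rho^2}=\frac12$, and let $\delta$ be so small that $\rho\ge2$. After a change of the global phase, $F(0)>0$. We claim that
\begin{equation}\label{eq:linearize}
|F-1|\le L\min\{y,\sqrt y\}\quad\text{on }\C,\qquad L=4\rho e^{2\pi\rho}=\delta^{-o(1)}.
\end{equation}
On $|z|\le\rho$ we have $\frac12\le|F|^2\le\frac32$. So $F$ has a logarithm there which is real at $0$, and $|\re\log F|\le y$. For $|z|\le\rho-1$, the Schwarz integral formula on the centered circle of radius $|z|+1$ gives
$$
|F(z)-1|\le2|\log F(z)|\le2(2|z|+1)\delta e^{\pi(|z|+1)^2}\le Ly(z),
$$
and here $y\le\sqrt y$. For $|z|>\rho-1$ we have $y\ge\frac12e^{-2\pi\rho}$ and $|F-1|\le2+\sqrt y$. The last expression is at most $3\sqrt y$ if $y\ge1$, and at most $6e^{2\pi\rho}y$ if $y\le1$. This proves \eqref{eq:linearize}.

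\textbf{Step 3: Upper bounding $\mathcal M_r$.}
Put $u=d-\one_0$, so that $F_u=F-1$. By \eqref{eq:linearize},
$$
\|u\|_*\le L\delta,\qquad\sup_z\Big|\sum_\lambda u_\lambda\Gamma^1(\lambda,z)\Big|\le L\sqrt\delta.
$$
We restrict the second estimate to $z\in\Lambda$ and use Corollary \ref{cor:density}(1) with $\eta=1$. This gives $\|u\|_\infty\le CL\sqrt\delta$ with a constant $C\ge1$. Proposition \ref{prop:upper0}, applied to $u/(CL\sqrt\delta)$, now yields
$$
\max_{|\lambda|\le r}|u_\lambda|\lesssim L\,\delta^{\frac12+\frac12(\theta_0-\eps)}.
$$
Hence $\mathcal M_r(\delta)\le\delta^{(1+\theta_0)/2-o(1)}$.
\end{proof}

The threshold is already visible in shift-invariant spaces with finitely many generators. For $\alpha,\beta>0$, the set $\Lambda_K=\beta\Z+i\alpha\{-K,\dots,K\}$ corresponds to the space with step-size $\beta$ generated by $2K+1$ modulated Gaussians. The case $K=0$ is $V_\beta^\infty(\varphi)$.

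\begin{corollary}\label{cor:multi}
The best constant $C_K$ in Theorem \ref{thmA}(3) for $\Lambda_K$ is finite for every $K$. It is bounded in $K$ if and only if $\alpha\beta>2$. If $1<\alpha\beta<2$, then
$$
\liminf_{K\to\infty}\frac{\log C_K}{K^2}\ge\frac{\pi\alpha}{2\beta}\log\frac2{\alpha\beta}.
$$
\end{corollary}
\begin{proof}
Finiteness follows from $D^+(\Lambda_K)=0$. The lattice $\Lambda=\beta\Z+i\alpha\Z$ has density $D=1/(\alpha\beta)$. Statement (3) of Theorem \ref{thmA} for $\Lambda$ implies that $C_K$ is bounded, and this in turn implies statement (4) for $\Lambda$. For the last claim take $u$ from Proposition \ref{prop:lower0} with $q=0$ and $R=\alpha K$. It is supported in $\Lambda_K$. Testing with $c=\one_0$ and $d=\one_0-tu$, $t\to0$, gives
$$
C_K\ge\frac{u_0}{2\|u\|_*}\ge\tfrac12e^{\frac\pi2(D\log2D-2\eps)\alpha^2K^2}.
$$
\end{proof}

\subsection{Uniform stability and linear reconstruction}

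We now argue in the same way with matrices. A frequency cut-off in the plane takes the place of the Hermite projection.

\begin{proposition}\label{prop:upper1}
Fix $\eps>0$. If $\|Q\|_\infty\le1$ and $\|\mathcal SQ\|_\infty\le\delta$ with $0<\delta\le1$, then
$$
|Q_{\lambda\mu}|\lesssim\delta^{\theta_1-\eps}e^{\frac\pi2(1-D)|\lambda-\mu|^2}\qquad(\lambda,\mu\in\Lambda).
$$
\end{proposition}
\begin{proof}
We may assume that $\delta$ is small. Fix $\eta\in(D,1)$ and $b>1$. Put $s=1-\frac1{2\eta}$, $H=\mathcal W_\eta Q$ and
$$
M=\sup_{\lambda,\mu}|Q_{\lambda\mu}|e^{-\frac\pi2(1-\eta)|\lambda-\mu|^2}.
$$
Proposition \ref{prop:dual} gives $M\lesssim\|H\|_\infty$. Let $\psi_R$ be as in Lemma \ref{lma:freq} with $1<b_1<b_2=b$.

Define $k_R$ by $\widehat{k_R}(\zeta)=\chi(\zeta/R)e^{\pi s|\zeta|^2}$. By Proposition \ref{prop:loss}, $\sqrt\eta\,H*\psi_R=\mathcal SQ*k_R$. By Cauchy--Schwarz and Plancherel, $\|k_R\|_1$ is controlled by the $L^2$-norms of the derivatives of $\widehat{k_R}$ of order at most two. Since $s\eta^2=\frac12\eta(2\eta-1)$, we get
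$$
\|H*\psi_R\|_\infty\lesssim\delta R^3e^{\frac\pi2b^2\eta(2\eta-1)R^2}.
$$
Next, split the series for $H$ at $|\lambda-\mu|=R$. Parts (1), (2) and (4) of Lemma \ref{lma:freq} give
$$
\|H-H*\psi_R\|_\infty\lesssim MR^2e^{-\nu R^2}+R^2e^{-\frac\pi2(1-\eta)R^2}.
$$
For large $R$ we absorb the term containing $M$ and find
$$
M\lesssim R^3\Big(e^{-\frac\pi2(1-\eta)R^2}+\delta e^{\frac\pi2b^2\eta(2\eta-1)R^2}\Big).
$$
Let $\kappa'=1-\eta+b^2\eta(2\eta-1)$ and choose $R$ with $\delta=e^{-\frac\pi2\kappa'R^2}$. Then $M\lesssim\log^{3/2}(1/\delta)\,\delta^{(1-\eta)/\kappa'}$. The exponent tends to $\theta_1$ as $\eta\to D$ and $b\to1$. As $1-\eta<1-D$, the claim follows.
\end{proof}

\begin{proposition}\label{prop:lower1}
Fix $\eta\in(\frac12,D)$ and $b\in(0,1)$, and let $\kappa'=1-\eta+b^2\eta(2\eta-1)$. There is $R_0$ such that for all $p,q\in\Lambda$ and $R\ge\max\{R_0,|p-q|\}$ there is a matrix $Q$ with
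$$
\|Q\|_2\lesssim1,\qquad\|\mathcal SQ\|_\infty\lesssim e^{-\frac\pi2\kappa'R^2},\qquad|Q_{pq}|=e^{-\frac\pi2(1-\eta)(R^2-|p-q|^2)}.
$$
The constants do not depend on $p$, $q$ and $R$.
\end{proposition}
\begin{proof}
A tensor product of frames is a frame. By \eqref{eq:Phi} and Corollary \ref{cor:density}(2), the system $(\Phi^\eta_{\lambda\mu})_{(\lambda,\mu)\ne(p,q)}$ is therefore a frame for $L^2(\C)$ with lower bound $a^2$. Let $P$ be the projection onto the functions with spectrum in $\{|\zeta|\le b\eta R\}$. Take $\psi_R$ from Lemma \ref{lma:freq} with $b=b_1<b_2<1$.

If $h=Ph$, then $\langle h,\Phi^\eta_{\lambda\mu}\rangle=\langle h,\Phi^\eta_{\lambda\mu}*\psi_R\rangle$. Parts (3) and (4) of that lemma and the Cauchy--Schwarz inequality give
$$
\sum_{|\lambda-\mu|>R}|\langle h,\Phi^\eta_{\lambda\mu}\rangle|^2\lesssim\sum_{|\lambda-\mu|>R}e^{-2\nu|\lambda-\mu|^2}\int_\C|h|^2w_{\lambda\mu}\lesssim R^2e^{-2\nu R^2}\|h\|_2^2.
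$$
For large $R$ we may thus apply Lemma \ref{lma:cancel} with $y=\Phi^\eta_{pq}$. We obtain a matrix $N$, supported in $\{|\lambda-\mu|\le R\}$, such that $N_{pq}=1$, $\|N\|_2\lesssim1$, and $H=\sum N_{\lambda\mu}\Phi^\eta_{\lambda\mu}$ satisfies $PH=0$ and $\|H\|_2\lesssim1$. Define
$$
Q_{\lambda\mu}=e^{-\frac\pi2(1-\eta)R^2}N_{\lambda\mu}\big/\Gamma^{1-\eta}(\lambda,\mu).
$$
Then $|Q_{\lambda\mu}|\le|N_{\lambda\mu}|$, and $|Q_{pq}|$ has the stated value. With $s=1-\frac1{2\eta}>0$, Proposition \ref{prop:loss} and the Cauchy--Schwarz inequality give
$$
\|\mathcal SQ\|_\infty\le e^{-\frac\pi2(1-\eta)R^2}\int_{|\zeta|>b\eta R}|\widehat H(\zeta)|e^{-\pi s|\zeta|^2}\,d\zeta\lesssim e^{-\frac\pi2\kappa'R^2}.
$$
\end{proof}

The proof of the first part of Theorem \ref{thmC} uses the standard duality of optimal recovery, see \cite{MR}.

\begin{proof}[Proof of Theorem \ref{thmC}]
\textbf{Step 1: Upper bounding $E_{pq}$.}
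Equip the space $\ell^\infty(\Lambda\times\Lambda)\oplus C_b(\C)$ with the norm $\max\{\|Q\|_\infty,\|H\|_\infty/\delta\}$. By Proposition \ref{prop:upper1}, the functional $(Q,\mathcal SQ)\mapsto Q_{pq}$ on the graph of $\mathcal S$ has norm
$$
m\lesssim\delta^{\theta_1-\eps}e^{\frac\pi2(1-D)|p-q|^2}.
$$
The Hahn--Banach theorem gives functionals with $Q_{pq}=\mathcal L'(Q)+\mathcal L(\mathcal SQ)$ and $\|\mathcal L'\|+\delta\|\mathcal L\|\le m$. Inserting $Q=cc^*$ shows that $E_{pq}(\delta)\le m$. The choice $\mathcal L=0$ shows that $E_{pq}(\delta)\le1$.

\textbf{Step 2: Lower bounding $E_{pq}$.}
Given any $\mathcal L$, put $\mathcal L'(Q)=Q_{pq}-\mathcal L(\mathcal SQ)$ and $m=\sup_{c\in\B}|\mathcal L'(cc^*)|$. By polarization, $|\mathcal L'(cd^*)|\le4m$ for $c,d\in\B$. We square this and average over all sign sequences $c,d$ on a finite subset of $\Lambda$. As the subset is arbitrary,
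$$
\sum_{\lambda,\mu}|\mathcal L'(\one_\lambda\one_\mu^*)|^2\le16m^2.
$$
Since $\mathcal L'$ is continuous for $\|\cdot\|_\infty$, it follows that $|\mathcal L'(Q)|\le4m\|Q\|_2$ for every square-summable $Q$.

In Proposition \ref{prop:lower1} choose $\eta$ and $b$ with $(1-\eta)/\kappa'\le\theta_1+\eps$. Define $R_\delta\ge0$ by $\delta=e^{-\frac\pi2\kappa'R_\delta^2}$ and take $R=\max\{R_0,|p-q|,R_\delta\}$. For the resulting matrix,
$$
\min\big\{1,\delta^{\theta_1+\eps}e^{\frac\pi2(1-D)|p-q|^2}\big\}\lesssim|Q_{pq}|\le|\mathcal L'(Q)|+|\mathcal L(\mathcal SQ)|\lesssim m+\delta\|\mathcal L\|.
$$
This completes the proof of (1).

\textbf{Step 3: Proof of (2).}
The estimate is trivial if $\Delta(c,d)>1$. Otherwise apply Proposition \ref{prop:upper1} to $Q=\frac12(cc^*-dd^*)$, and then Lemma \ref{lma:sync}.

For the last assertion take $u$ from Proposition \ref{prop:lower0} with $q=0$ and an arbitrarily small $\eps'$ in place of $\eps$. Fix a constant $C\ge1$, independent of $R$, with $\|u\|_\infty\le C$. Let $c=\frac12(\one_0+u/C)$ and $d=\frac12(\one_0-u/C)$. Then $c,d\in\B$, $c_0\ge\frac12$, and
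$$
|c_0|-|d_0|\ge C^{-1}e^{-\frac\pi2(1-D+\eps')R^2},\qquad\Delta(c,d)\le e^{-\frac\pi2(\kappa_0-\eps')R^2}.
$$
Letting $R\to\infty$ excludes every exponent above $(1-D+\eps')/(\kappa_0-\eps')$.
\end{proof}

\subsection{Loss of phase across a gap}

For densities close to $1$ we need one more construction. It perturbs a Gaussian slightly so that it vanishes on a long time interval.

\begin{lemma}\label{lma:strip}
Fix $0<D'<D$. Let $L$ be sufficiently large, $p\in\Lambda$ and $x_0=\re p\pm L$. Then there is $u\in\ell^2(\Lambda)$, supported in $\{|\re\lambda-x_0|\le L\}$, such that
$$
f_u=0\quad\text{a.e. on }[x_0-D'L,x_0+D'L]
$$
and $\|u-\one_p\|_2=o(1)$ as $L\to\infty$, uniformly in $p$.
\end{lemma}
\begin{proof}
Choose $\eta\in(D',D)$ and put $b=D'/\eta<1$. A time shift by $-x_0$ maps $\varphi_\lambda$ to a unimodular multiple of $\varphi_{\lambda-x_0}$. Translating $\Lambda$ changes neither its separation nor the constant $a$ in Corollary \ref{cor:density}(2). We may therefore assume $x_0=0$.

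Let $P$ be multiplication by the indicator function of $\{|t|\le b\sqrt\eta L\}$. For $h=Ph$, the inequality \eqref{eq:submean} and Plancherel's theorem in the frequency variable give
$$
\sum_{|\re\lambda|>L}|\langle h,\varphi_{\sqrt\eta\lambda}\rangle|^2\lesssim\int_{|x|\ge\sqrt\eta L-1}\int_\R|h(t)|^2\varphi(t-x)^2\,dt\,dx=o(1)\|h\|_2^2.
$$
Also $\|P\varphi_{\sqrt\eta p}\|_2=o(1)$. Lemma \ref{lma:cancel} yields $n$, supported in $\{|\re\lambda|\le L\}$, with $n_p=1$ and $\|n-\one_p\|_2=o(1)$, such that $g=\sum n_\lambda\varphi_{\sqrt\eta\lambda}$ satisfies $Pg=0$. By \eqref{eq:atom},
$$
\varphi_{\sqrt\eta\lambda}(t/\sqrt\eta)=e^{-\pi(1/\eta-1)t^2}e^{\pi(1-\eta)\lambda\re\lambda}\varphi_\lambda(t).
$$
Put $u_\lambda=n_\lambda e^{\pi(1-\eta)(\lambda\re\lambda-p\re p)}$. Then $u_p=1$ and $|u_\lambda|\le|n_\lambda|$. The series for $f_u$ and $g$ converge in $L^2$, so $f_u(t)$ is a nonvanishing function times $g(t/\sqrt\eta)$. It vanishes for almost every $|t|\le b\eta L=D'L$.
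\end{proof}

\begin{proof}[Proof of Theorem \ref{thmD}]
\textbf{Step 1: The upper bound.}
Let $c,d\in\B$ satisfy \eqref{eq:flip} and $\Delta(c,d)\le\delta\le1$. Proposition \ref{prop:upper1}, applied to $\frac12(cc^*-dd^*)$, gives $1\lesssim\delta^{\theta_1-\eps}e^{\frac\pi2(1-D)r^2}$. Hence $\limsup\kappa(r)\le(1-D)/\theta_1=\kappa_1$.

\textbf{Step 2: The lower bound $\kappa_0$.}
Since $D^-(\Lambda)>0$, there is $r_0$ such that every disc of radius $r_0$ meets $\Lambda$. For large $r$ choose $q\in\Lambda$ with $|q-(r-r_0)|\le r_0$. Then $|q|\le r$ and $y=\re q\ge r-2r_0$.

Suppose that $v=\one_0+o(1)$ and $u=\one_q+o(1)$ in $\ell^2(\Lambda)$ as $r\to\infty$. Let $c$ and $d$ be $v+u$ and $v-u$, both divided by $\max\{1,\|v+u\|_\infty,\|v-u\|_\infty\}$. Then $c,d\in\B$ and $c_0\overline{c_q}-d_0\overline{d_q}\to2$. So for large $r$,
\begin{equation}\label{eq:pair}
\delta_\Lambda(r)\le\Delta(c,d)\le4\sup_z|\mathcal Gf_u(z)|\,|\mathcal Gf_v(z)|.
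\end{equation}
Take $v=\one_0$, and take $u$ from Proposition \ref{prop:lower0} with $R=|q|$. The right-hand side of \eqref{eq:pair} is then $4\|u\|_*$, and $\liminf\kappa(r)\ge\kappa_0$ follows.

\textbf{Step 3: The lower bound $(4D-3)^2$ for $D>\frac34$.}
Fix $D'\in(\frac34,D)$ and put $h=2(1-D')y<y/2$. We apply Lemma \ref{lma:strip} with $L=2y$ twice, for $(p,x_0)=(0,2y)$ and for $(p,x_0)=(q,-y)$. This gives $v$ and $u$ as in Step 2, with $\|f_u\|_2,\|f_v\|_2\lesssim1$, such that
\begin{align*}
&v\text{ is supported in }\{\re\lambda\ge0\},&&f_v=0\text{ on }[h,4y-h],\\
&u\text{ is supported in }\{\re\lambda\le y\},&&f_u=0\text{ on }[-3y+h,y-h].
\end{align*}
Let $z=x+i\xi$. These properties are symmetric about $y/2$, so it suffices to estimate the product in \eqref{eq:pair} for $x\le y/2$.

If $x\le-y$, then $|\mathcal Gf_u(z)|\lesssim1$ and
$$
|\mathcal Gf_v(z)|\lesssim\sum_{\re\lambda\ge0}e^{-\frac\pi2|z-\lambda|^2}\lesssim e^{-\frac\pi2y^2}.
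$$
Now let $-y\le x\le y/2$. If $f\in L^2(\R)$ vanishes on $(x-t,x+t)$, then $|\mathcal Gf(z)|\le\|f\|_2e^{-\pi t^2}$ by Cauchy--Schwarz. This applies to $f_u$ with $t_1=y-h-x$ and to $f_v$ with $t_2=(x-h)_+$. Since $t_1+t_2\ge y-2h=(4D'-3)y$, we get
$$
|\mathcal Gf_u(z)|\,|\mathcal Gf_v(z)|\lesssim e^{-\pi(t_1^2+t_2^2)}\le e^{-\frac\pi2(4D'-3)^2y^2}.
$$
By \eqref{eq:pair}, $\liminf\kappa(r)\ge(4D'-3)^2$. Finally let $D'\to D$.
\end{proof}

\begin{remark}
The pairs in Steps 2 and 3 differ from $\varphi\pm\varphi_q$ by $o(1)$ in $L^2(\R)$. Thus, under \textbf{(D)}, a vanishing perturbation inside the signal space makes the example of \cite{AG} worse by a factor that is exponential in $r^2$. By Theorem \ref{thmA} this is impossible when $D^+(\Lambda)<\frac12$.
\end{remark}

\section{Appendix}

\subsection{Proof of Lemma \ref{lma:hermite}}\label{app:A}

\begin{proof}
The case $z=0$ is trivial. Put $t=\pi|z|^2>0$ and $m=\pi\rho^2$. Since $B\varphi_z(w)=e^{\pi zw-\pi|z|^2/2}$, the squared moduli of the Hermite coefficients of $\varphi_z$ are $e^{-t}t^k/k!$. We have to sum them over $k<m$ if $m\le t$, and over $k\ge m$ if $m\ge t$. In both cases $(m/t)^{k-m}\ge1$ on the range of summation. The sum is therefore at most
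$$
\sum_{k\ge0}e^{-t}\frac{t^k}{k!}\Big(\frac mt\Big)^{k-m}=e^{-(t-m+m\log(m/t))}.
$$
As $\log(m/t)\ge2(1-\sqrt{t/m})$, this is at most $e^{-(\sqrt t-\sqrt m)^2}=e^{-\pi(|z|-\rho)^2}$.
\end{proof}

\subsection{Proof of Lemma \ref{lma:freq}}\label{app:B}

\begin{proof}
\textbf{Step 1: Pointwise bounds.}
Write $\Phi=\Phi^\eta_{\lambda\mu}$. We have $\psi_R=R^2\psi_1(R\,\cdot)$ with a Schwartz function $\psi_1$, so $\int|\psi_R(z)|(1+|z|)^6dz\lesssim1$ for $R\ge1$. Together with \eqref{eq:modulus} this gives
\begin{equation}\label{eq:wsquare}
|\Phi|+|\Phi*\psi_R|\lesssim w_{\lambda\mu}^2,
\end{equation}
which implies (1).

The Gaussian $|\widehat\Phi|$ is centered at a point of modulus $\eta|\lambda-\mu|$. In case (2), this point has distance at least $(b_1-1)\eta R$ from the support of $1-\chi(\cdot/R)$. In case (3), it has distance at least $(1-b_2)\eta|\lambda-\mu|$ from the support of $\chi(\cdot/R)$. For a suitable $\nu>0$, Fourier inversion gives
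$$
\|\Phi-\Phi*\psi_R\|_\infty\lesssim e^{-2\nu R^2}\qquad\text{and}\qquad\|\Phi*\psi_R\|_\infty\lesssim e^{-2\nu|\lambda-\mu|^2},
$$
respectively. Taking the geometric mean with \eqref{eq:wsquare} proves (2) and (3).

\textbf{Step 2: Counting pairs.}
Consider the pairs with $|\lambda-\mu|\le R$ whose midpoint lies in a given unit square. There are $O(R^2)$ choices for $\lambda$, and for each of them $O(1)$ choices for $\mu$. Since $(1+|z|)^{-3}$ is integrable on $\C$, the first estimate in (4) follows. Applying it with $R+j+1$ in place of $R$ bounds the second sum by a constant times
$$
\sum_{j\ge0}(R+j+1)^2e^{-t(R+j)^2}\lesssim R^2e^{-tR^2}.
$$
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADGY} R. Alaifari, I. Daubechies, P. Grohs and R. Yin, Stable phase retrieval in infinite dimensions, \emph{Found. Comput. Math.} 19 (2019), 869--900.

\bibitem{AG} R. Alaifari and P. Grohs, Gabor phase retrieval is severely ill-posed, \emph{Appl. Comput. Harmon. Anal.} 50 (2021), 401--419.

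\bibitem{BDPRT} S. Bertolini, J. de Dios Pont, B. Pineau, J. P. G. Ramos and M. A. Taylor, $L^2$-stability for STFT phase retrieval, arXiv:2605.20527.

\bibitem{CG} K. E. Cahill and R. J. Glauber, Density operators and quasiprobability distributions, \emph{Phys. Rev.} 177 (1969), 1882--1902.

\bibitem{CWX} C. Cheng, B. Wu and J. Xian, Stable phase retrieval from short-time linear canonical transforms of signals in Gaussian shift-invariant spaces, arXiv:2605.07842.

\bibitem{DLP} G. M. D'Ariano, U. Leonhardt and H. Paul, Homodyne detection of the density matrix of the radiation field, \emph{Phys. Rev. A} 52 (1995), R1801--R1804.

\bibitem{G01} K. Gr\"ochenig, \emph{Foundations of Time-Frequency Analysis}, Birkh\"auser, Boston, 2001.

\bibitem{G20} K. Gr\"ochenig, Phase-retrieval in shift-invariant spaces with Gaussian generator, \emph{J. Fourier Anal. Appl.} 26 (2020), article 52.

\bibitem{GL1} P. Grohs and L. Liehr, Injectivity of Gabor phase retrieval from lattice measurements, \emph{Appl. Comput. Harmon. Anal.} 62 (2023), 173--193.

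\bibitem{GL2} P. Grohs and L. Liehr, Stable Gabor phase retrieval in Gaussian shift-invariant spaces via biorthogonality, arXiv:2109.02494.

\bibitem{GR} P. Grohs and M. Rathmair, Stable Gabor phase retrieval and spectral clustering, \emph{Comm. Pure Appl. Math.} 72 (2019), 981--1043.

\bibitem{J} S. Jaffard, Propri\'et\'es des matrices ``bien localis\'ees'' pr\`es de leur diagonale et quelques applications, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 7 (1990), 461--476.

\bibitem{LP} U. Leonhardt and H. Paul, Realistic optical homodyne measurements and quasiprobability distributions, \emph{Phys. Rev. A} 48 (1993), 4598--4604.

\bibitem{L} Yu. I. Lyubarskii, Frames in the Bargmann space of entire functions, in \emph{Entire and Subharmonic Functions}, Adv. Soviet Math. 11, Amer. Math. Soc., 1992, 167--180.

\bibitem{MR} C. A. Micchelli and T. J. Rivlin, A survey of optimal recovery, in \emph{Optimal Estimation in Approximation Theory}, Plenum, New York, 1977, 1--54.

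\bibitem{S} K. Seip, Density theorems for sampling and interpolation in the Bargmann--Fock space I, \emph{J. Reine Angew. Math.} 429 (1992), 91--106.

\bibitem{SW} K. Seip and R. Wallst\'en, Density theorems for sampling and interpolation in the Bargmann--Fock space II, \emph{J. Reine Angew. Math.} 429 (1992), 107--113.

\bibitem{Sj} J. Sj\"ostrand, Wiener type algebras of pseudodifferential operators, \emph{S\'eminaire sur les \'Equations aux D\'eriv\'ees Partielles} 1994--1995, Exp. No. IV, \'Ecole Polytechnique, Palaiseau, 1995.

\end{thebibliography}

\end{document}
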